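\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\bj}{\mathbf{j}}

\title{Risk-Averse Reinforcement Learning:\\ Insurance Reverses the Risk-Sample Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of reinforcement learning with exponential utility is exponential in $|\beta|H$, where $\beta$ is the risk parameter and $H$ the episode length. This regret is the sum of the \emph{sure} payments that would leave the agent as well off as under an optimal policy. We ask what the same compensation costs when the payment may depend on the outcome of the episode, as insurance does. We price a payment by its $L^p$ norm, so that $p=\infty$ gives the usual regret and $p=1$ the fair premium. For tabular MDPs with $S$ states and $A$ actions, we determine the minimax cost up to logarithmic factors for every $\beta<0$, every $p\in[1,\infty]$ and every number $K$ of episodes. For $p=1$ and $K\ge SAH$ it is
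\[
\tilde\Theta\big(\min\{H,1/|\beta|\}\sqrt{SAHK}+SAH^2\big),
\]
which \emph{decreases} with risk aversion. The exponential factor is absent exactly when $p\le2$. For $p>2$ and large $K$ it is $\exp\big(\frac{p-2}{2(p-1)}|\beta|(H-1)\big)$. One efficient algorithm attains these rates for all $p$ at once. For a fixed initial state we also compute the insurance contracts from data: the insured agent does at least as well as the optimal policy in every episode, and the total payout has the optimal order.
\end{abstract}

\section{Introduction}

An agent with exponential utility \cite{HM} values a random total reward $R$ at
\begin{equation}\label{eq:U}
U(R)=\frac1\beta\log\E e^{\beta R},
\end{equation}
and is risk-averse when $\beta<0$. Fei, Yang, Chen, Wang and Xie \cite{Fei20} began the regret analysis of this objective in episodic Markov decision processes (MDPs). They found a tradeoff between risk and samples. The regret over $K$ episodes of length $H$ never exceeds $HK$, yet a bound of order $\sqrt K$ must carry a factor exponential in $|\beta|H$. Since $U$ is measured in units of reward, they argued that this factor is intrinsic to risk sensitivity.

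Taking those units seriously leads to a question. Because $U(R+c)=U(R)+c$ for a constant $c$, the regret of an episode is the smallest sure payment that compensates the agent for not knowing the MDP. But a sure payment is a wasteful way to compensate someone who is risk-averse. The sponsor of an experiment can offer insurance instead, and pay only when things go badly. \emph{What does it cost to insure an agent while it learns?}

The hard instance of \cite{Fei20} suggests that the answer may be very different. It has a return of $0$ with probability about $e^{-|\beta|H}$, and of $H$ otherwise. If a policy doubles that probability, its value drops by about $1/|\beta|$. The loss is repaired by paying $(\log2)/|\beta|$ when the return is $0$, and the mean of this payment is only about $e^{-|\beta|H}/|\beta|$. So this instance is cheap to insure, and it does not tell us which instances are expensive.

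We answer the question for a scale of insurers. An insurer with index $p\in[1,\infty]$ charges the $L^p$ norm of the payment. We write $\reg_p(K)$ for the total price of the cheapest payments that raise the value of each episode to the optimal value. Then $\reg_\infty$ is the regret of \cite{Fei20}, and $\reg_1$ is the total fair premium. Each $\reg_p$ vanishes only under optimal play, and each becomes the classical regret as $\beta\to0$. Nevertheless their minimax rates differ sharply. The risk-sample tradeoff is present for every $p>2$, disappears at $p=2$, and is reversed for $p<2$.

\paragraph*{Our contributions.}
\begin{itemize}
\item We determine the minimax rate of $\reg_p(K)$, up to logarithmic factors, uniformly in $p$, $\beta<0$ and $K$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The algorithm does not depend on $p$.
\item We find that the cost of fair insurance has leading term $\min\{H,1/|\beta|\}\sqrt{SAHK}$. When $|\beta|H\ge1$, this is smaller than the risk-neutral minimax regret by the factor $|\beta|H$. For $p>2$ we find the exact exponent of the exponential factor (Corollaries \ref{cor:small} and \ref{cor:large}).
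\item We show that the insurer need not know the MDP. For a fixed initial state, a guaranteed minimum return computed from past episodes compensates the agent in every episode, at the optimal total cost (Theorem \ref{thm:insure}).
\end{itemize}

\paragraph*{Related work.}
The bounds of \cite{Fei20} contain a factor exponential in $|\beta|H^2$. This was reduced to $e^{|\beta|H}$ in \cite{Fei21}; see also \cite{HL,LL}, and \cite{MT} for discounted MDPs. Liang and Luo \cite{LL} point out gaps in the lower bound proof of \cite{Fei20}, on which we do not rely. The sharpest regret bound we know of is due to Essakine and Vernade \cite{EV}. It has the factor $e^{|\beta|H/2}$ and is optimal up to logarithmic factors and lower-order terms. All of these results concern $p=\infty$.

Paying for exploration has been studied for risk-neutral agents \cite{FKKK,WH}, for whom contingent payments are no cheaper than sure ones. The least price of a payoff that makes a position acceptable is a standard object in mathematical finance \cite{FKM}, and the form of the optimal contract for $p=1$ is Arrow's theorem on deductibles \cite{Arrow}. We are not aware of earlier work that uses such a price as the loss of a learning algorithm. Our per-episode guarantee is close in spirit to policy certificates \cite{DLWB}.

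Several of our tools come from earlier work. Optimism through shifting a distribution function appears in \cite{KDTB,LL}; we replace the uniform shift by a band of the type studied in \cite{Owen}. The doubling batches and the union bound over their ``profiles'' are due to Zhang, Chen, Lee and Du \cite{ZCLD}. Cumulative Hellinger error is used to obtain variance-dependent bounds in \cite{WZLS}, and its subadditivity is known from \cite{Jayram,FHQR}. Our hard instances use the waiting states of \cite{DMKV}. We prove the versions of these tools that we need.

\paragraph*{Notations.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which in particular do not depend on $p$ or $\beta$. The symbols $\tilde O$ and $\tilde\Theta$ also hide logarithms of $S,A,H,K$ and $1/\delta$. Laws on the real line have finite support and are identified with their distribution functions. We write $F\preceq G$ if $G(y)\le F(y)$ for all $y$, and $f_\#P$ for the law of $f(x)$ when $x\sim P$. The squared Hellinger distance is $\He(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Its square root is a metric, it does not increase under $f_\#$, and total variation distance is at most $\sqrt{2\He}$.

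\section{Problem setup}

\subsection{Episodic MDPs and risk-averse objective}

We use the episodic model of \cite{Fei20}, with $S$ states, $A$ actions and horizon $H\ge2$. The rewards $r_h(s,a)\in[0,1]$ are deterministic and known, and the kernels $P_h(\cdot\,|\,s,a)$ are unknown. Throughout, $\beta<0$ and $\eta\coloneqq|\beta|$. We write $U(F)$ for the quantity \eqref{eq:U} when $R\sim F$.

A policy $\pi=\{\pi_h\}_{h\in[H]}$ maps states to actions at each step. Its value $V_h^\pi(s)$ is $U$ applied to the sum of the rewards from step $h$ onward, given $s_h=s$. With $V_{H+1}^\pi=V_{H+1}^*=0$, the Bellman equations read
\begin{align*}
V_h^\pi(s)&=r_h(s,\pi_h(s))+U\big((V_{h+1}^\pi)_\#P_h(\cdot\,|\,s,\pi_h(s))\big),\\
V_h^*(s)&=\max_a\big\{r_h(s,a)+U\big((V_{h+1}^*)_\#P_h(\cdot\,|\,s,a)\big)\big\}.
\end{align*}
In episode $k\in[K]$, the environment picks an initial state $s_1^k$ and the algorithm picks a policy $\pi^k$. Both may depend on the earlier episodes. Let $\cF_k$ be generated by those episodes and these two choices. Let $R_k$ be the total reward of episode $k$, and $F_k$ its law given $\cF_k$. We set $T\coloneqq KH$.

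\subsection{Contracts and regret}

A \emph{contract} is a function $c\ge0$ of the return. It is \emph{adequate} for a law $F$ and a target $v$ if $U(X+c(X))\ge v$ for $X\sim F$. For $p\in[1,\infty]$, define
\begin{align}
\gap_p(F,v)&\coloneqq\inf\big\{\|c(X)\|_p:\ c\text{ is adequate for }(F,v)\big\},\nonumber\\
\reg_p(K)&\coloneqq\sum_{k\in[K]}\gap_p\big(F_k,V_1^*(s_1^k)\big).\label{eq:regret}
\end{align}
Nothing is gained by letting the payment depend on the whole trajectory or on outside randomness. By Jensen's inequality, its conditional mean given the return is no more expensive and no worse for the agent. This is where risk aversion matters. If $\beta>0$, a lottery that pays $L\ge H$ with probability $e^{-\beta(L-H)}$ is always adequate, and for $p<\infty$ its price tends to zero as $L\to\infty$.

Let $\ell(F,v)$ be the smallest \emph{floor} $\ell\in[0,H]$ such that $U(\max\{X,\ell\})\ge v$.

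\begin{lem}\label{lem:basic}
Let $F\preceq F'$ be laws on $[0,H]$, let $X\sim F$, and let $v\le H$.
\begin{enumerate}
\item[(a)] $\gap_1(F,v)=\E(\ell(F,v)-X)_+$, and $\gap_1(F',v)\le\gap_1(F,v)$.
\item[(b)] $e^{-\eta H}(v-U(F))_+\le\gap_1(F,v)\le\gap_p(F,v)\le\gap_\infty(F,v)=(v-U(F))_+$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\ell=\ell(F,v)$ and $c^*=(\ell-X)_+$, which is adequate. If $\ell=0$, then $c^*=0$ is optimal. Otherwise $U(X+c^*)=v$ by continuity. For each value of $X$, the payment $c^*$ minimizes $c+\eta^{-1}e^{\eta(\ell-X-c)}$ over $c\ge0$. For an adequate $c$, the mean of the second summand is at most its mean under $c^*$. Hence $\E c\ge\E c^*$. Under $F'$, the same floor is still adequate and costs no more.

(b) The equality follows from monotonicity of $U$ and from $U(X+c)=U(X)+c$ for constants. The middle inequalities compare norms. Finally, $X+c^*\le H$ and $\log y\le y-1$ give
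\[
v-U(F)\le\frac{\E[e^{-\eta X}-e^{-\eta(X+c^*)}]}{\eta\,\E e^{-\eta(X+c^*)}}\le e^{\eta H}\E c^*.\qedhere
\]
\end{proof}

Part (b) shows that $\reg_\infty$ is the usual regret. It also shows that all the $\reg_p$ have the same zeros and agree in the limit $\beta\to0$.

\section{Algorithms}

Changing the way regret is priced is not enough to remove the exponential factor. Consider a deterministic MDP in which the first action decides between returns $H/2$ and $H$, and let $\eta H\ge1$. After $N$ visits, the algorithm RSVI of \cite{Fei20} subtracts a bonus $\gtrsim N^{-1/2}$ from an estimate that is at most $e^{-\eta H/2}$. The worse action therefore keeps the maximal $Q$-value until $N\gtrsim e^{\eta H}$. If ties favor that action, then $\reg_p(K)\gtrsim H\min\{K,e^{\eta H}\}$ for every $p$. We use a form of optimism that does not depend on the scale of $e^{\beta V}$.

\subsection{Distorted Value Iteration}

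For $t\in[0,1]$ and $\theta\ge0$, let
\[
\alpha(t)\coloneqq\arcsin\sqrt t,\qquad \psi_\theta(t)\coloneqq\sin^2\big((\alpha(t)-\theta)_+\big).
\]
The \emph{upward distortion} $F^{\uparrow\theta}$ of a law $F$ on $[0,B]$ has distribution function $\psi_\theta(F(y))$ for $y<B$, and puts the remaining mass at $B$. The \emph{downward distortion} $F^{\downarrow\theta}$ is obtained by reflecting through $x\mapsto B-x$, distorting upward, and reflecting back.

The visits to each triple $(h,s,a)$ are split into consecutive batches of sizes $n_j\coloneqq2^{j-1}$, $j\ge1$. The \emph{level} of the triple is its number of completed batches, and $\hat P_{h,s,a,j}$ is the empirical law of the next state in batch $j$. For a confidence parameter $\delta\in(0,1]$, put
\[
\iota\coloneqq3\log(4SAT/\delta),\qquad\theta_j\coloneqq\sqrt{\iota/n_j}.
\]

\begin{algorithm}[t]
\caption{Distorted Value Iteration}\label{alg:dvi}
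\begin{algorithmic}[1]
\Require $K$, $\delta$ and $\beta<0$
\For{$k=1,\dots,K$}
\State $V_{H+1}^k\gets0$
\For{$h=H,\dots,1$}
\For{each $(s,a)$, with $j$ the current level of $(h,s,a)$}
\State $Q_h^k(s,a)\gets r_h(s,a)+\begin{cases}H-h,&j=0,\\ U\big(((V_{h+1}^k)_\#\hat P_{h,s,a,j})^{\uparrow\theta_j}\big)\text{ with }B=H-h,&j\ge1\end{cases}$\label{line:Q}
\EndFor
\State $V_h^k(s)\gets\max_aQ_h^k(s,a)$ and $\pi_h^k(s)\gets$ the first maximizer, for each $s$
\EndFor
\State Play $\pi^k$ from $s_1^k$, and add the observed transitions to their batches
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Mechanism of Algorithm \ref{alg:dvi}.}
Line \ref{line:Q} sorts the next states by value and moves probability toward the better ones. It discards a fraction of about $\iota/n_j$ of the worst observations and gives about the same weight to the best possible outcome. The distortion involves neither $\beta$ nor $p$, and it keeps $V_h^k$ in $[0,H-h+1]$. The policy changes only when some level changes.

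\subsection{Insured Value Iteration}

The cheapest contract in \eqref{eq:regret} depends on $F_k$ and $V_1^*$, which are unknown. Algorithm \ref{alg:ins} uses only observed data. It is stated for a fixed initial state $s_1$.

\begin{algorithm}[t]
\caption{Insured Value Iteration}\label{alg:ins}
\begin{algorithmic}[1]
\Require $K$, $\delta$ and $\beta<0$
\State $\mathcal D\gets$ the empty list
\For{$k=1,\dots,K$}
\State Compute $\pi^k$ and $V_1^k$ as in Algorithm \ref{alg:dvi}, and set $t_k\gets|\mathcal D|$
\If{$t_k=0$}
\State $\ell_k\gets H$
\Else
\State $\underline F_k\gets(\text{empirical law of }\mathcal D)^{\downarrow\theta}$ with $\theta=\sqrt{\iota/t_k}$ and $B=H$
\State $\ell_k\gets\ell(\underline F_k,V_1^k(s_1))$
\EndIf
\State Announce the floor $\ell_k$, play $\pi^k$, and pay the agent $(\ell_k-R_k)_+$
\State Append $R_k$ to $\mathcal D$ and update the batches; if a level has changed, empty $\mathcal D$
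\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Mechanism of Algorithm \ref{alg:ins}.}
The insurer is optimistic about what the agent could have had and pessimistic about what it will get. It then offers the cheapest contract that closes this estimated gap. The list $\mathcal D$ holds returns of the current policy only. Restarting it is affordable because levels change just $\tilde O(SAH)$ times.

\section{Main results}

Let $q$ be the conjugate exponent, so that $1/p+1/q=1$. Put
\[
D\coloneqq H-1,\qquad\kappa\coloneqq\min\{D,1/\eta\},\qquad\gamma\coloneqq(1-q/2)_+.
\]
Thus $\gamma=0$ for $p\le2$, $\gamma=\frac{p-2}{2(p-1)}$ for $2<p<\infty$, and $\gamma=\frac12$ for $p=\infty$. All our rates are expressed through the function
\begin{equation}\label{eq:omega}
\omega_p(x)\coloneqq\kappa\min\Big\{x^{1/\max\{p,2\}},\ e^{\gamma\eta D}\sqrt x\Big\}+x^{1/p}\Big(D-\frac{\log(1/x)}{q\eta}\Big)_+,\qquad x\in(0,1].
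\end{equation}
One should think of $1/x$ as a sample size. The first term prices errors in the probabilities of observed outcomes. The second prices a disaster that is too rare to have been observed.

\subsection{Regret upper bounds}

\begin{thm}\label{thm:upper}
Let $\beta<0$, $K\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm \ref{alg:dvi} satisfies
\[
\reg_p(K)\lesssim K\,\omega_p\big(\min\{1,SAH\iota^3/K\}\big)\qquad\text{for all }p\in[1,\infty].
\]
\end{thm}

We prove this in Appendices \ref{app:warm} and \ref{app:upper}. We first show that each $F_k$ is close to a law with at least the optimal value, with squared Hellinger distances summing to $\tilde O(SAH)$. The main step converts such a distance into a contract. The contract is a flat fee plus a smoothed floor, of the form $c_0+\eta^{-1}\log(1+e^{\eta(\ell-R)})$. We place $\ell$ so that the benefit of the contract absorbs the variance term of the estimation error.

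The next result shows that the rate for $p=1$ can be attained with actual payments.

\begin{thm}\label{thm:insure}
Suppose that every episode starts at $s_1$. With probability at least $1-\delta$, Algorithm \ref{alg:ins} satisfies
\[
\frac1\beta\log\E\big[e^{\beta\max\{R_k,\ell_k\}}\,\big|\,\cF_k\big]\ge V_1^*(s_1)\qquad\text{for every }k\in[K],
\]
and its total payout obeys
\[
\sum_{k\in[K]}(\ell_k-R_k)_+\lesssim\min\{H,1/|\beta|\}\sqrt{SAHK}\,\iota^2+SAH^2\iota^4.
\]
\end{thm}

The proof is in Appendix \ref{app:insure}. In particular, even an agent who knew the MDP would agree to take part in every episode, starting with the first.

\subsection{Regret lower bound}

\begin{thm}\label{thm:lower}
Let $S\ge5$, $A\ge2$, $H\ge9$, $K\ge1$, $\beta<0$ and $p\in[1,\infty]$. For every algorithm, possibly randomized, there is an MDP with a fixed initial state on which
\[
\E[\reg_p(K)]\gtrsim K\,\omega_p\big(\min\{1,SAH/K\}\big).
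\]
\end{thm}

The proof is in Appendix \ref{app:lower}. Let $\reg_p^*(K)$ denote the minimax value of $\E[\reg_p(K)]$. Theorem \ref{thm:upper} with $\delta=1/K$ bounds it from above. The failure event contributes at most $H$, which is absorbed because $K\omega_p(\min\{1,SAH/K\})\ge\omega_p(1)/2\ge D/2$ by Lemma \ref{lem:omega} below. By the same lemma, the upper and lower bounds differ by a factor $O(\iota^3)$. Evaluating \eqref{eq:omega} now gives the following two corollaries, under the conditions of Theorem \ref{thm:lower} and for $K\ge SAH$.

\begin{cor}\label{cor:small}
For fair insurance,
\[
\reg_1^*(K)=\tilde\Theta\big(\min\{H,1/|\beta|\}\sqrt{SAHK}+SAH^2\big).
\]
For every $p\le2$, we have $\reg_p^*(K)=\tilde O\big(\kappa\sqrt{SAHK}+H(SAH)^{1/p}K^{1-1/p}\big)$. This is $\tilde O(\sqrt{H^3SAK})$ uniformly in $\beta<0$.
\end{cor}

Once $|\beta|\ge\sqrt{K/(SAH^3)}$, the whole learning process can be insured for $\tilde O(SAH^2)$. The corollary also shows that Theorem \ref{thm:insure} is optimal up to logarithmic factors. Indeed, any insurer whose contracts are all adequate with probability $1-\delta$ pays at least $\E[\reg_1(K)]-\delta HK$ in expectation.

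\begin{cor}\label{cor:large}
For every $p>2$,
\[
\reg_p^*(K)=\begin{cases}
\tilde\Theta\big(H(SAH)^{1/p}K^{1-1/p}\big),&\text{if }K\le SAH\,e^{q|\beta|(H-1)/2},\\[2pt]
\tilde\Theta\big(\kappa\,e^{\gamma|\beta|(H-1)}\sqrt{SAHK}\big),&\text{if }K\ge SAH\,e^{q|\beta|(H-1)}.
\end{cases}
\]
\end{cor}

For $p=\infty$, the two cases are the two sides of the tradeoff in \cite{Fei20}: linear regret, or $\sqrt K$ regret with an exponential factor. The second case agrees with the factor found in \cite{EV}. As $p$ decreases to $2$, the exponent of $K$ in the first case falls to $\frac12$ and $\gamma$ falls to $0$, so the tradeoff closes from both sides. When $|\beta|H\le1$, we have $\omega_p(x)\asymp H\sqrt x$ for all $p$, which is the risk-neutral rate of \cite{ZCLD}.

The exponential cost of learning therefore needs two parties. The agent must be sensitive to rare losses, and the party that compensates it must price rare payments by a norm stronger than $L^2$.

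\appendix

\section{Preliminaries}

We write $d\coloneqq SAH$, $M\coloneqq e^{\eta D}$ and $J\coloneqq\lfloor\log_2K\rfloor+1$. No level exceeds $J$. Also $J\le\min\{K,\iota\}$, $n_J\le K$ and $e^{-\iota}=(\delta/(4dK))^3$. For two laws on the real line, let
\[
\Delta(F,F')\coloneqq\sup_y\big|\alpha(F(y))-\alpha(F'(y))\big|.
\]
This distance is invariant under reflection, since $\alpha(1-t)=\pi/2-\alpha(t)$.

\begin{fact}\label{fact:mart}
Let $X_k\in[0,H]$ be determined by the end of episode $k$, and let $\mu_k=\E[X_k\,|\,\cF_k]$. Each of the following holds with probability at least $1-\delta/16$:
\[
\textstyle\sum_k\mu_k\le2\sum_kX_k+2H\log(16/\delta),\qquad\sum_kX_k\le2\sum_k\mu_k+H\log(16/\delta).
\]
\end{fact}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp(\sum_k(\mu_k/2-X_k)/H)$ and $\exp(\sum_k(X_k-2\mu_k)/H)$ have mean at most one. Apply Markov's inequality.
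\end{proof}

\begin{lem}\label{lem:dist}
Distortions on $[0,B]$ have the following properties.
\begin{enumerate}
\item[(a)] If $F\preceq F'$, then $F^{\uparrow\theta}\preceq F'^{\uparrow\theta}$. If $\Delta(F,F')\le\theta'$, then $F^{\uparrow\theta}\preceq F'^{\uparrow(\theta+\theta')}$, and in particular $F\preceq F'^{\uparrow\theta'}$.
\item[(b)] Let $P$ be a law on a finite set, let $f$ map this set to $[0,B]$, and let $\theta\ge K^{-1/2}$. Add a point $\top$ with $f(\top)=B$. There is a law $\tilde P$ on the enlarged set with $f_\#\tilde P=(f_\#P)^{\uparrow\theta}$ and $\He(P,\tilde P)\le\iota\theta^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) holds because $\psi_\theta(t)$ is a nondecreasing function of $\alpha(t)-\theta$, and $\psi_0(t)=t$.

For (b), list the points $x_1,x_2,\dots$ in nondecreasing order of $f$, and let $t_i=P(\{x_1,\dots,x_i\})$. Set $\tilde P(x_i)=\psi_\theta(t_i)-\psi_\theta(t_{i-1})$ and $\tilde P(\top)=1-\psi_\theta(1)$. Then $f_\#\tilde P$ is as claimed. The bound is trivial for $\theta\ge1$, so let $\theta<1$. Apply the Cauchy--Schwarz inequality on each $[t_{i-1},t_i]$, and substitute $t=\sin^2\phi$ and then $w=2\phi-\theta$. This gives
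\begin{align*}
1-\He(P,\tilde P)&\ge\int_0^1\sqrt{\psi_\theta'(t)}\,dt=\int_\theta^{\pi/2}\sqrt{\sin(2\phi)\sin(2\phi-2\theta)}\,d\phi\\
&=\int_\theta^{\pi/2}\sqrt{\sin^2w-\sin^2\theta}\,dw\ge\int_\theta^{\pi/2}\Big(\sin w-\frac{\sin^2\theta}{\sin w}\Big)dw\\
&=\cos\theta-\sin^2\theta\,\log\cot(\theta/2).
\end{align*}
Therefore $\He(P,\tilde P)\le\theta^2(\frac12+\log\frac2\theta)\le\theta^2\log(4K)\le\iota\theta^2$.
\end{proof}

\begin{lem}\label{lem:conc}
Let $\hat F$ be the empirical law of $n$ independent draws from $F$, and let $Z=n\Delta(\hat F,F)^2$. Then $\P(Z>z)\le2ne^{-z}$ for $z\ge0$, and $\E e^{Z/2}\le3n$.
\end{lem}
\begin{proof}
We may write $\hat F(y)=W(F(y))$, where $W$ is the empirical distribution function of $n$ uniform variables. Let $\theta=\sqrt{z/n}$. Suppose that $\alpha(W(t))-\alpha(t)>\theta$ for some $t$, and write $W(t)=i/n$. Then $\alpha(i/n)>\theta$ and $t<t_i\coloneqq\psi_\theta(i/n)$, so $W(t_i)\ge i/n$.

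For each such $i\in[n]$, Chernoff's bound gives the last event probability at most $e^{-n\,\mathrm{kl}(i/n,t_i)}$, where $\mathrm{kl}$ is the binary relative entropy. By Jensen's inequality, relative entropy is at least $-2\log(1-\He)$. Here this equals $-2\log\cos\theta\ge\theta^2$. Deviations of the other sign follow by reflection, which proves the tail bound. Integrating it gives $\E e^{Z/2}\le1+2n$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite sequence $(X_1,\dots,X_m)$, generated by kernels $P_i(\cdot\,|\,X_{<i})$ and $Q_i(\cdot\,|\,X_{<i})$ on finite sets. Let $e_i=\He(P_i(\cdot\,|\,X_{<i}),Q_i(\cdot\,|\,X_{<i}))$. Then $\He(P,Q)\le4\,\E_P\sum_ie_i$.
\end{lem}
\begin{proof}
We work under $P$. Let $Y_i=\sqrt{Q_i(X_i\,|\,X_{<i})/P_i(X_i\,|\,X_{<i})}$ and $W_i=Y_1\cdots Y_i$, with $W_0=1$. Then $\He(P,Q)=\E[1-W_m]$. Given $X_{<i}$, the mean of $1-Y_i$ is $e_i$, and the mean of $(1-Y_i)^2$ is at most $2e_i$. For $\varphi(w)=(2-w)_+^2$ we have
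\[
\varphi(wY)-\varphi(w)\le\begin{cases}2w(2-w)(1-Y)+w^2(1-Y)^2,&0\le w\le2,\\4(1-Y)^2,&w>2.\end{cases}
\]
In both cases $\E[\varphi(W_i)-\varphi(W_{i-1})\,|\,X_{<i}]\le8e_i$. Sum over $i$ and use $\varphi(w)-\varphi(1)\ge2(1-w)$.
\end{proof}

We will use another form of \eqref{eq:omega}. With $z=Mx^{1/q}$,
\begin{equation}\label{eq:omega2}
\omega_p(x)=\frac{x^{1/p}\log_+z}{\eta}+\begin{cases}\kappa\sqrt x,&p\le2,\\ \kappa\,x^{1/p}\min\{1,z^\gamma\},&p>2.\end{cases}
\end{equation}

\begin{lem}\label{lem:omega}
If $0<x\le x'\le1$, then $\omega_p(x')\le2(x'/x)\,\omega_p(x)$.
\end{lem}
\begin{proof}
Let $\tau=x'/x$. The term of \eqref{eq:omega} containing $\kappa$ grows by a factor at most $\tau$. For the other term, let $z'=\tau^{1/q}z\le M$ and $w=z'/\max\{1,z\}=\tau^{1/q}\min\{1,z\}$. Since $w\le M$,
\[
\log_+z'-\log_+z=\log_+w\le\min\{\eta D,1\}\,w=\eta\kappa w.
\]
Hence $(x')^{1/p}\log_+(z')/\eta\le\tau x^{1/p}\log_+(z)/\eta+\tau\kappa x^{1/p}\min\{1,z\}$. In both cases of \eqref{eq:omega2}, the quantity $\kappa x^{1/p}\min\{1,z\}$ is at most the term containing $\kappa$.
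\end{proof}

\section{Proof warmup for Theorem \ref{thm:upper}}\label{app:warm}

\subsection{From Hellinger distance to a contract}

In the next lemma $D$ may be any positive number, with $M$, $\kappa$ and $\omega_p$ defined accordingly.

\begin{lem}\label{lem:contract}
Let $F$ and $G$ be laws on a common interval of length $D$. Suppose that $U(G)\ge v$ and $\He(F,G)\le x$, where $x\in(0,1]$. Then $\gap_p(F,v)\le18\,\omega_p(x)$ for every $p\in[1,\infty]$.
\end{lem}
\begin{proof}
Translate the interval to $[0,D]$, and let $Y=e^{\eta(D-X)}\in[1,M]$. A contract $c$ is adequate as soon as $\E_F[Ye^{-\eta c}]\le\E_GY$.

Suppose first that $\eta D\le1$, so that $\kappa=D$. The constant contract $(U(G)-U(F))_+$ is adequate. Since $\E_GY\ge1$, it is at most
\[
\eta^{-1}(\E_FY-\E_GY)_+\le\eta^{-1}(M-1)\sqrt{2x}\le3D\sqrt x\le3\,\omega_p(x).
\]
From now on $\eta D>1$, so that $\kappa=1/\eta$.

\emph{A change of measure.} Let $f$ and $g$ be the mass functions of $F$ and $G$, and write $f-g=(\sqrt f-\sqrt g)^2+2\sqrt g(\sqrt f-\sqrt g)$. For any $\phi$ with values in $[0,1]$, the Cauchy--Schwarz inequality gives
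\begin{equation}\label{eq:change}
\E_F\phi-\E_G\phi\le2x+2\sqrt{2x\,\E_G\phi^2}\le\tfrac12\E_G\phi^2+6x.
\end{equation}

\emph{The contract.} For $t>0$, let $m(t)=\E_G[(tY)^2/(1+tY)]$. The function $\phi=tY/(1+tY)$ satisfies $\E_G\phi=t\,\E_GY-m(t)$ and $\E_G\phi^2\le m(t)$. So \eqref{eq:change} yields
\begin{equation}\label{eq:absorb}
\E_F\Big[\frac{Y}{1+tY}\Big]\le\E_GY+\frac{6x-m(t)/2}{t}.
\end{equation}
The function $m$ increases continuously from $0$ to $\infty$, so $m(t_*)=12x$ for some $t_*>0$. Given a parameter $\sigma>0$, take $t=\min\{t_*,\sigma/M\}$ and define $c$ by
\[
\eta c=6xM/\sigma+\xi,\qquad\xi\coloneqq\log(1+tY).
\]
The last term of \eqref{eq:absorb} is zero if $t=t_*$, and is at most $6xM/\sigma$ otherwise. Since $\E_GY\ge1$, the right side of \eqref{eq:absorb} is at most $e^{6xM/\sigma}\E_GY$. Thus $c$ is adequate.

To bound its price, note that $\xi\le\Lambda\coloneqq\log(1+\sigma)$. The inequality $\log(1+y)\le y/\sqrt{1+y}$ gives $\E_G\xi^2\le m(t)\le12x$. For $p<\infty$, applying \eqref{eq:change} to $\phi=(\xi/\Lambda)^p$ gives
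\begin{equation}\label{eq:moment}
\E_F\xi^p\le\tfrac32\E_G\xi^p+6x\Lambda^p.
\end{equation}
Let $z=Mx^{1/q}$.

\textbf{Case $p\le2$.} Take $\sigma=M\sqrt x$. Then $\sigma\le z$, so $\Lambda\le1+\log_+z$. Since $(\E_G\xi^p)^{1/p}\le\sqrt{12x}$ and $x^{1/p}\le\sqrt x$, inequality \eqref{eq:moment} implies
\[
\eta\|c\|_p\le6\sqrt x+\tfrac32\sqrt{12x}+6x^{1/p}\Lambda\le18\sqrt x+6x^{1/p}\log_+z.
\]

\textbf{Case $p>2$.} Now $\E_G\xi^p\le12x\Lambda^{p-2}$ and $xM=x^{1/p}z$. Therefore
\[
\eta\|c\|_p\le x^{1/p}\big(6z/\sigma+5\Lambda^{1-2/p}+5\Lambda\big).
\]
This also holds for $p=\infty$, because $\xi\le\Lambda$. If $z\le1$, take $\sigma=z^{q/2}$. Then $\Lambda\le\sigma\le1$ and $z/\sigma=\sigma^{1-2/p}=z^\gamma$, so the bracket is at most $16z^\gamma$. If $z>1$, take $\sigma=z$. Then the bracket is at most $16+10\log z$.

In each case, comparison with \eqref{eq:omega2} finishes the proof.
\end{proof}

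\subsection{Hellinger error of Algorithm \ref{alg:dvi}}

\begin{lem}\label{lem:budget}
There are $\cF_k$-measurable laws $G_k$ such that $F_k$ and $G_k$ are supported on a common subinterval of $[0,H]$ of length $H-1$, and such that, with probability at least $1-\delta/2$,
\[
U(G_k)\ge V_1^k(s_1^k)\ge V_1^*(s_1^k)\ \text{ for all }k\in[K],\qquad\sum_{k\in[K]}\He(F_k,G_k)\lesssim d\iota^3.
\]
\end{lem}
\begin{proof}
For each triple $(h,s,a)$, draw in advance an independent sequence of next states from $P_h(\cdot\,|\,s,a)$, and let the $i$-th visit reveal the $i$-th entry. Then $\hat P_{h,s,a,j}$ is defined for every $j\in[J]$, whether or not that batch is ever completed. For a function $f$ on the states, put
\[
\Delta_{h,s,a,j}(f)\coloneqq\Delta\big(f_\#\hat P_{h,s,a,j},\,f_\#P_h(\cdot\,|\,s,a)\big).
\]

\emph{Step 1: optimism.} By Lemma \ref{lem:conc}, we have $\Delta_{h,s,a,j}(V_{h+1}^*)\le\theta_j$ for all $(h,s,a,j)$, except with probability at most $4dKe^{-\iota}\le\delta/16$. On this event, if $V_{h+1}^k\ge V_{h+1}^*$, then Lemma \ref{lem:dist}(a) gives
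\[
(V_{h+1}^*)_\#P_h(\cdot\,|\,s,a)\preceq\big((V_{h+1}^*)_\#\hat P_{h,s,a,j}\big)^{\uparrow\theta_j}\preceq\big((V_{h+1}^k)_\#\hat P_{h,s,a,j}\big)^{\uparrow\theta_j}.
\]
Triples of level $0$ receive the largest possible continuation value. By backward induction, $V_h^k\ge V_h^*$ for all $h$ and $k$.

\emph{Step 2: concentration for the computed value functions.} We follow the profile argument of \cite{ZCLD}. For a vector of levels $\bj\in\{0,\dots,J\}^d$, let $V_h^{\bj}$ be the functions that Algorithm \ref{alg:dvi} would compute at these levels. For fixed $\bj$, the function $V_{h+1}^{\bj}$ depends only on the samples drawn for steps after $h$.

Fix a maximal chain $\Gamma$ of $\{0,\dots,J\}^d$ in the coordinatewise order. It has $dJ+1$ elements. Let
\[
Z_{h,s,a,j}^\Gamma\coloneqq\max_{\bj\in\Gamma}\ n_j\,\Delta_{h,s,a,j}(V_{h+1}^{\bj})^2.
\]
Condition on the samples for steps after $h$. The variables $Z_{h,s,a,j}^\Gamma$ for different $(s,a,j)$ then depend on disjoint batches, so they are independent. By Lemma \ref{lem:conc}, each $\exp(Z_{h,s,a,j}^\Gamma/2)$ has conditional mean at most $3K(dJ+1)$. Integrating out the samples of steps $1,2,\dots,H$, in this order, gives
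\[
\E\exp\Big(\frac12\sum_{h,s,a,j}Z_{h,s,a,j}^\Gamma\Big)\le\big(3K(dJ+1)\big)^{dJ}.
\]
There are at most $d^{dJ}$ maximal chains. So, except with probability $\delta/16$, all of them satisfy
\begin{equation}\label{eq:Z}
\sum_{h,s,a,j}Z_{h,s,a,j}^\Gamma\le2dJ\log\big(3Kd(dJ+1)\big)+2\log(16/\delta)\lesssim d\iota^2.
\end{equation}
Levels never decrease, so the level vectors of the $K$ episodes lie in one maximal chain. From now on $\Gamma$ denotes such a chain.

\emph{Step 3: a comparison model.} Fix $k$. Add an absorbing state $\top$ with reward $1$, and set $V_h^k(\top)=H-h+1$. We define kernels $\tilde P_h^k$ as follows. A triple of level $0$ moves to $\top$. For a triple of level $j\ge1$, apply Lemma \ref{lem:dist}(b) to the true kernel $P_h(\cdot\,|\,s,a)$, with $f=V_{h+1}^k$, $B=H-h$ and $\theta=\theta_j+\Delta_{h,s,a,j}(V_{h+1}^k)$. These kernels are $\cF_k$-measurable. By Lemma \ref{lem:dist}(a),
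\[
Q_h^k(s,a)\le r_h(s,a)+U\big((V_{h+1}^k)_\#\tilde P_h^k(\cdot\,|\,s,a)\big).
\]
By backward induction, the value of $\pi^k$ under $\tilde P^k$ is at least $V_h^k$ at every step. Let $G_k$ be the law of its return from $s_1^k$ in this model. Then $U(G_k)\ge V_1^k(s_1^k)$. The first reward is the same in both models and is determined by $\cF_k$, which gives the claim about supports.

\emph{Step 4: summing the errors.} Let $e_h^k(s,a)=\He(P_h(\cdot\,|\,s,a),\tilde P_h^k(\cdot\,|\,s,a))\le1$. At level $j\ge1$, Lemma \ref{lem:dist}(b) gives $e_h^k(s,a)\le2\iota(\iota+Z_{h,s,a,j}^\Gamma)/n_j$. A triple is visited at most once at level $0$, and at most $2n_j$ times at level $j\ge1$. Let $X_k=\sum_he_h^k(s_h^k,a_h^k)\in[0,H]$ be the sum along the trajectory of episode $k$. By \eqref{eq:Z},
\[
\sum_kX_k\le d+4\iota\sum_{h,s,a,j}\big(\iota+Z_{h,s,a,j}^\Gamma\big)\lesssim d\iota^3.
\]
The return is a function of the trajectory, so Lemma \ref{lem:chain} gives $\He(F_k,G_k)\le4\,\E[X_k\,|\,\cF_k]$. Fact \ref{fact:mart} completes the proof. The total failure probability is at most $3\delta/16$.
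\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We work on the event of Lemma \ref{lem:budget}, which does not depend on $p$. Let $\bar x=\min\{1,d\iota^3/K\}$ and $x_k=\max\{\bar x,\He(F_k,G_k)\}\le1$. Then $\sum_kx_k\lesssim K\bar x$. Lemmas \ref{lem:contract} and \ref{lem:omega} give
\[
\reg_p(K)\le18\sum_k\omega_p(x_k)\le\frac{36\,\omega_p(\bar x)}{\bar x}\sum_kx_k\lesssim K\omega_p(\bar x),
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:insure}}\label{app:insure}

Algorithm \ref{alg:ins} plays the same policies as Algorithm \ref{alg:dvi}, so Lemma \ref{lem:budget} applies. We work on its event and write $v_k=V_1^k(s_1)\le H$.

Fix $k_0,t\in[K]$. Given $\cF_{k_0}$, the returns that would result from playing $\pi^{k_0}$ in episodes $k_0,\dots,k_0+t-1$ are independent with law $F_{k_0}$. By Lemma \ref{lem:conc}, their empirical law is within $\Delta$-distance $\sqrt{\iota/t}$ of $F_{k_0}$ for all pairs $(k_0,t)$, except with probability at most $2K^3e^{-\iota}\le\delta/16$.

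Suppose that $t_k\ge1$. The levels are the same at the start of episodes $k-t_k,\dots,k$. Hence $F_k=F_{k-t_k}$, and $\mathcal D$ consists of the returns above with $(k_0,t)=(k-t_k,t_k)$. With $\theta=\sqrt{\iota/t_k}$, the reflected form of Lemma \ref{lem:dist}(a) gives
\begin{equation}\label{eq:sandwich}
F_k^{\downarrow2\theta}\preceq\underline F_k\preceq F_k.
\end{equation}

\emph{Adequacy.} The floor $\ell_k$ raises the value of $\underline F_k$ to at least $v_k\ge V_1^*(s_1)$. By \eqref{eq:sandwich}, it does the same for $F_k$. If $t_k=0$, then $\ell_k=H$ is adequate as well.

\emph{Cost.} The list $\mathcal D$ is started at most $dJ+1$ times. So the episodes with $t_k=0$ cost at most $H(dJ+1)$ in total. If $t_k\ge1$, then \eqref{eq:sandwich} and Lemma \ref{lem:basic}(a) give
\[
\E[(\ell_k-R_k)_+\,|\,\cF_k]\le\E_{X\sim\underline F_k}(\ell_k-X)_+=\gap_1(\underline F_k,v_k)\le\gap_1(F_k^{\downarrow2\theta},v_k).
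\]
By the reflected form of Lemma \ref{lem:dist}(b) and the triangle inequality,
\[
\He(F_k^{\downarrow2\theta},G_k)\le x_k\coloneqq\min\big\{1,\ 8\iota^2/t_k+2\He(F_k,G_k)\big\}.
\]
Since $U(G_k)\ge v_k$, Lemma \ref{lem:contract} with $D=H$ bounds the expected payment by
\[
18\big(\min\{H,1/\eta\}\sqrt{x_k}+Hx_k\big).
\]
Between two restarts of $\mathcal D$, the sum of $1/t_k$ is at most $1+\log K\le\iota$. Therefore $\sum_{k:t_k\ge1}x_k\lesssim d\iota^4$. By the Cauchy--Schwarz inequality,
\[
\sum_k\E[(\ell_k-R_k)_+\,|\,\cF_k]\lesssim\min\{H,1/\eta\}\sqrt{dK}\,\iota^2+Hd\iota^4.
\]
Each payment lies in $[0,H]$, so Fact \ref{fact:mart} gives the same bound for the realized payments. The failure probabilities sum to at most $\delta/2+\delta/16+\delta/16\le\delta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $x\coloneqq\min\{1,d/K\}/2000$. By Lemma \ref{lem:omega}, it suffices to prove a lower bound of order $K\omega_p(x)$. The instances have a parameter $\rho\in[x,1]$, to be chosen at the end. We set $\epsilon\coloneqq\sqrt{x/\rho}\in(0,1]$.

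\subsection{The instances}

Let $S'=S-4$ and $h_0=\lceil H/2\rceil$. There is an initial state, there are $S'$ \emph{decision} states, and there are three absorbing states called \emph{safe}, \emph{rescued} and \emph{lost}. The safe state has reward $1$ at every step, and the rescued state has reward $1$ at steps $h>h_0$. All other rewards are $0$.

From the initial state, every action leads to the safe state with probability $1-\rho$, and to each decision state with probability $\rho/S'$. In a decision state, the first action stays put, and after step $h_0$ all actions do. Each remaining pair $(h,a)$ with $2\le h\le h_0$ is called an \emph{arm}. There are $m=(A-1)(h_0-1)\ge4$ arms per decision state, and $S'm\ge d/30$.

An ordinary arm leads to the lost or the rescued state with probability $\frac12$ each. Every decision state has one \emph{special} arm, which leads to the lost state with probability $u_*\coloneqq(1-\epsilon)/2$ and to the rescued state otherwise. The special arms are drawn independently and uniformly.

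The possible returns are $D$, $D'\coloneqq H-h_0\ge D/2$, and $0$. An optimal policy selects the special arm in every decision state. We call a policy \emph{poor} if it fails to do so in at least a quarter of these states.

\subsection{Many episodes use a poor policy}

Since we average over the instances, we may fix the internal randomness of the algorithm. Fix a decision state $i$ and the special arms of all other decision states. Let $\P_j$ be the law of the $K$ episodes when arm $j$ is special at $i$, and let $\P_0$ be the law when no arm is special at $i$. Let $T_j$ count the episodes whose policy selects arm $j$ at $i$, whether or not $i$ is reached. Then $\sum_jT_j\le K$.

Under $\P_0$, the expected number of pulls of this arm is $(\rho/S')\E_0T_j$. The squared Hellinger distance for one pull is $1-\frac12(\sqrt{1-\epsilon}+\sqrt{1+\epsilon})\le\epsilon^2/2$. So Lemma \ref{lem:chain} gives $\He(\P_0,\P_j)\le(2x/S')\E_0T_j$. By the total variation bound and concavity of the square root,
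\[
\frac1m\sum_j\E_jT_j\le\frac1m\sum_j\Big(\E_0T_j+K\sqrt{2\He(\P_0,\P_j)}\Big)\le\frac Km+K\sqrt{\frac{4xK}{S'm}}\le\frac K2.
\]
Let $w_k$ be the fraction of decision states in which $\pi^k$ does not select the special arm. Averaging over $i$ and over the other special arms gives $\E\sum_kw_k\ge K/2$. Since $w_k\le\frac14+\mathbb I\{w_k\ge\frac14\}$, the expected number of episodes with a poor policy is at least $K/4$.

\subsection{A poor policy is expensive to insure}

Fix a poor policy, and let $u$ be its probability of return $0$ given that a decision state is reached. Then $u\ge u_*+\epsilon/8\ge1/8$. Let $c$ be an adequate contract. Let $g_0,g_1,g_2$ be the values of $\eta c$ at the returns $0,D',D$. Put
\[
y\coloneqq8\rho^{-1/p}\eta\|c\|_p,\qquad\nu\coloneqq e^{-\eta D'}\le M^{-1/2},\qquad\zeta\coloneqq\rho^{1/q}M\le M.
\]
The return $0$ has probability at least $\rho/8$, so $g_0\le y$. H\"older's inequality gives $\rho(1-u)g_1\le\rho y$ and $(1-\rho)g_2\le\rho^{1/p}y$. Adequacy means that
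\[
\rho M\big(ue^{-g_0}+(1-u)\nu e^{-g_1}\big)+(1-\rho)e^{-g_2}\le\rho M\big(u_*+(1-u_*)\nu\big)+1-\rho.
\]
Use $e^{-g}\ge1-g$ for $g_1$ and $g_2$, and divide by $\rho M$. We obtain
\begin{equation}\label{eq:key}
ue^{-y}-u_*-(u-u_*)\nu\le y\,(\nu+1/\zeta).
\end{equation}
Each term of $\omega_p(x)$ in \eqref{eq:omega} comes from one choice of $\rho$.

\textbf{The first term.} Take $\rho=1$ if $p\le2$, and $\rho=\max\{x,M^{-q}\}$ if $p>2$. In both cases $\zeta\ge1$. With $e^{-y}\ge1-y$, inequality \eqref{eq:key} gives $(u-u_*)(1-\nu)\le3y$. Moreover $1-\nu\ge1-e^{-\eta D/2}\ge\eta\kappa/3$. Hence $y\ge\epsilon\eta\kappa/72$, and
\[
\|c\|_p\gtrsim\kappa\,\epsilon\,\rho^{1/p}=\kappa\sqrt x\,\rho^{1/p-1/2}.
\]
For $p\le2$, the right side is $\kappa\sqrt x$. For $p>2$ it is $\kappa\min\{x^{1/p},M^\gamma\sqrt x\}$, because $q(\frac12-\frac1p)=\gamma$.

\textbf{The second term.} Take $\rho=x$, so that $\epsilon=1$ and $u_*=0$. The second term equals $x^{1/p}\log_+(\zeta)/\eta$, so we may assume $\zeta\ge1$. Then both $\nu$ and $1/\zeta$ are at most $\zeta^{-1/2}$. Since $u\ge1/8$, inequality \eqref{eq:key} gives
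\[
e^{-y}\le\nu+8y(\nu+1/\zeta)\le(1+16y)\,\zeta^{-1/2}\le e^{16y}\zeta^{-1/2}.
\]
Hence $y\ge(\log\zeta)/34$, and $\|c\|_p\gtrsim x^{1/p}\log(\zeta)/\eta$.

Finally, choose $\rho$ according to the larger of the two terms. Every episode with a poor policy then contributes $\gtrsim\omega_p(x)$ to the regret. On average over the instances there are at least $K/4$ such episodes. Therefore some instance satisfies $\E[\reg_p(K)]\gtrsim K\omega_p(x)$. \qed

\end{document}
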